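\documentclass[a4paper,11pt]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\der}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\title{Structural controllability: a parameter counting approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the undirected graph
criterion of Belur and Sivasubramanian for structural controllability. Take a
polynomial matrix with a prescribed zero pattern, prescribed entry degrees and
independent coefficients. Suppose its bipartite graph has a matching that
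covers all rows, and delete the edges that lie in no such matching. The
criterion says that the matrix generically has full row rank at all complex
numbers exactly when every component with equally many rows and columns carries
only constant entries. We prove this by counting the equations that a left null
vector must satisfy. The proof needs no induction, no block triangular
decomposition and no coprimeness of minors. It also shows that only the
constant terms of the entries need to be free. With K\"onig's theorem, it yields
the version of the criterion for matrices of arbitrary rank.
\end{abstract}

\section{Introduction and related work} \label{sec1}

In a large dynamical system one often knows which variables enter which
equations, but not the values of the coefficients. Structural controllability,
introduced by Lin \cite{Lin} and surveyed in \cite{DCW}, asks whether almost
all values give a controllable system. Belur and Sivasubramanian \cite{BS}
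treat this question for systems $M(\der)w=0$ of any order, using a weighted
bipartite graph between equations and variables. Their main result has two
forms: a condition on sets of rows and columns that are always matched to each
other \cite[Theorem 4]{BS}, and a condition on connected components
\cite[Theorem 5]{BS}. See \cite{KBS} for subsequent work on pole placement and
unimodular completion.

The difficult step is to show that the non-square part of $M$ has no zeros.
Both proofs in \cite{BS} reduce this to coprimeness of maximal minors, which
they then attribute to genericity without further argument. The closest
complete treatment known to us is Murota's theory of the Smith form of
structured polynomial matrices \cite{Mur91,Mur00}, which covers a wider class of
matrices. A proof along those lines has three stages. One brings the graph to
its Dulmage--Mendelsohn form \cite{DM} and identifies the blocks with the
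components. One then shows that the maximal minors of the wide block have no
common factor as multivariate polynomials; such questions about factors of
determinants go back to Frobenius and K\"onig (see \cite{Sch}). Finally, one
passes from multivariate coprimeness to the absence of common roots at generic
real coefficients, for instance by Gauss's lemma and a B\'ezout identity.

We replace all three stages by one count. Suppose $yM(\lambda)=0$, where the
vector $y$ has $k$ nonzero entries. Up to scaling of $y$, the pair
$(y,\lambda)$ contains $k$ unknowns, and each column meeting those $k$ rows
imposes one equation. So generically at most $k$ columns meet those rows. The
dependency therefore lies in a {\em square} submatrix, where a single
determinant settles the matter.

The criterion is due to \cite{BS}, and the tools we use are standard. Left null
vectors are the basis of the Popov--Belevitch--Hautus (PBH) test \cite{Hau}, and
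the supports of left eigenvectors are used by Olshevsky \cite{Ols} for input
selection. Showing that a set is thin by describing it with too few parameters
is a classical device of algebraic geometry. What this paper contributes is the
use of that device on one support at a time (Lemma \ref{lem:support}), and the
resulting proof of the criterion, which we have not seen elsewhere.

Section \ref{sec2} fixes notation. Section \ref{sec3} proves the lemmas, and
Section \ref{sec4} proves both forms of the criterion. The later sections give
consequences: Section \ref{sec5} treats fixed coefficients and state space
systems, and Section \ref{sec6} treats matrices of arbitrary rank. We conclude
in Section \ref{sec7}.

\section{Preliminaries} \label{sec2}

We describe the graph, then the matrix it defines, and then the meaning of
genericity. The terminology is mostly that of \cite{BS}.

\subsection{Matchings in a bipartite graph}

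Let $G=(R,C;E)$ be a bipartite graph with $|R|=p$ and $|C|=v$, in which each
edge $ij$ has an integer weight $d_{ij}\geqslant 0$. We call the vertices of $R$
rows and those of $C$ columns. For $r\subseteq R$, let $N(r)$ be the set of
columns adjacent in $G$ to some row of $r$.

A matching is {\em $R$-saturating} if it covers every row. An edge is
{\em redundant} if no $R$-saturating matching contains it. Deleting the
redundant edges, and keeping all vertices, gives the graph $G_{nr}$. We call a
connected component {\em balanced} if it has as many rows as columns.

\subsection{Polynomial matrices and behaviors}

The graph $G$ defines the $p\times v$ matrix $M(s)$ with entries
\[
M_{ij}(s)=\sum_{k=0}^{d_{ij}}a_{ijk}s^k \quad\mbox{for } ij\in E,
\qquad M_{ij}(s)=0\quad\mbox{otherwise.}
\]
The coefficients $a_{ijk}$ form the parameter vector $a\in\R^n$. We write
$M[r,c]$ for the submatrix on rows $r$ and columns $c$.

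For a given $a$, a {\em zero} of $M$ is a number $\lambda\in\C$ with
$\rank M(\lambda)<\rank M(s)$. The behavior defined by $M(\der)w=0$ is
controllable exactly when $M$ has no zeros \cite{PW}. We need this fact only to
interpret the results.

\subsection{Genericity of parameters}

\begin{definition}
A property of $a\in\R^n$ holds {\em generically} if there is a nonzero real
polynomial $h$ such that the property holds whenever $h(a)\neq 0$.
\end{definition}

Thus the exceptions lie in a proper algebraic variety. Multiplying the
polynomials $h$ shows that finitely many generic properties generically hold
together. In particular, a property and its negation cannot both be generic.
Note that generically each $M_{ij}$ with $ij\in E$ has degree exactly $d_{ij}$.

\section{Polynomial matrices: generic properties} \label{sec3}

The first two lemmas are well known (for the first, compare
\cite[Lemma 3]{BS}). We include their proofs for completeness.

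\begin{lemma} \label{lem:square}
Suppose $G$ has a matching of $r\subseteq R$ onto $c\subseteq C$. If all such
matchings use only edges of weight zero, then $\det M[r,c]$ is generically a
nonzero constant. Otherwise it generically has positive degree in $s$.
\end{lemma}

\begin{proof}
Expand the determinant fully. There is one term $\pm\prod a_{ijk}s^k$ for each
way of choosing a matching of $r$ onto $c$ and one coefficient on each of its
edges. Distinct choices give distinct monomials in $a$, so nothing cancels. In
the first case the determinant is therefore a nonzero polynomial in $a$ alone.
In the second, the coefficient of some positive power of $s$ is a nonzero
polynomial in $a$.
\end{proof}

A Laurent polynomial is a polynomial in which negative exponents are allowed.

\begin{lemma} \label{lem:count}
Let $\phi_1,\dots,\phi_n$ be real Laurent polynomials in $\ell<n$ variables.
Then $h(\phi_1,\dots,\phi_n)=0$ identically for some nonzero real polynomial
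$h$.
\end{lemma}

\begin{proof}
Let all exponents in the $\phi_i$ lie in $[-d,d]$. The $(k+1)^n$ products
$\phi_1^{e_1}\cdots\phi_n^{e_n}$ with $0\leqslant e_i\leqslant k$ lie in a real
vector space of dimension $(2ndk+1)^\ell$. For large $k$ they are linearly
dependent, and a dependence gives $h$.
\end{proof}

The next lemma is the key step. As an example, take $M=[f~~g]$. A common root
$\lambda$ of $f$ and $g$ determines both constant terms from the other
coefficients. Two parameters are lost and only one, $\lambda$, is gained, so
common roots are exceptional. The general case is the same count. The
{\em support} of a vector is the set of indices of its nonzero entries.

\begin{lemma} \label{lem:support}
The following holds generically. For every $\lambda\in\C$ and every nonzero row
vector $y\in\C^p$ with $yM(\lambda)=0$, the support $r$ of $y$ satisfies
$|N(r)|\leqslant|r|$.
\end{lemma}

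\begin{proof}
There are finitely many sets $r$ with $|N(r)|>|r|$, so it suffices to exclude
each one generically. Fix such an $r$, a row $i_0\in r$, and a neighbor
$i(j)\in r$ of each column $j\in N(r)$. Mark the constant terms $a_{i(j)j0}$,
one in each of these columns. Let $\widetilde M$ be $M$ with the marked
coefficients replaced by zero.

Suppose $a$ is such that $yM(\lambda)=0$ for some $\lambda$ and some $y$ with
support $r$. Scale $y$ so that $y_{i_0}=1$. Column $j$ of this equation reads
\begin{equation} \label{eq:solve}
a_{i(j)j0}=-\,y_{i(j)}^{-1}\sum_{i\in r}y_i\,\widetilde M_{ij}(\lambda),
\qquad j\in N(r).
\end{equation}
So all $n$ coordinates of $a$ are given by fixed real Laurent polynomials in the
unmarked coefficients, the entries $y_i$ with $i\in r\setminus\{i_0\}$, and
$\lambda$. Only the $y_i$, which are nonzero, occur with negative exponents. The
number of variables is
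\[
(n-|N(r)|)+(|r|-1)+1<n .
\]
Lemma \ref{lem:count} gives a nonzero real polynomial $h$ that annihilates these
Laurent polynomials. This is an identity, so it holds at complex $y$ and
$\lambda$ too. Hence $h(a)=0$ for every such $a$.
\end{proof}

\section{Structural controllability} \label{sec4}

In this section $G$ has an $R$-saturating matching. This is the standing
assumption of \cite[Subsection 2.4]{BS}, and we remove it in Section \ref{sec6}.
By Lemma \ref{lem:square}, $M(s)$ generically has rank $p$. For such $a$, having
no zeros is the same as $M(\lambda)$ having full row rank for all
$\lambda\in\C$.

Call a pair of nonempty sets $r\subseteq R$, $c\subseteq C$ {\em locked} if
every $R$-saturating matching matches $r$ onto $c$. The first form of the
criterion, \cite[Theorem 4]{BS}, concerns these pairs.

\begin{theorem} \label{thm:locked}
Suppose $G$ has an $R$-saturating matching. Then $M$ generically has no zeros if
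and only if the following holds.
\begin{itemize}
\item[P:] For each locked pair $(r,c)$, every edge of $G_{nr}$ meeting $r$ has
weight zero.
\end{itemize}
If P fails, then $M$ generically has a zero.
\end{theorem}

\begin{proof}
Let $(r,c)$ be locked. Every $R$-saturating matching contains a matching of $r$
onto $c$, and this part can be exchanged for any other matching of $r$ onto $c$.
So the edges used by matchings of $r$ onto $c$ are exactly the edges of $G_{nr}$
meeting $r$. These are therefore the edges whose weights matter when Lemma
\ref{lem:square} is applied to $M[r,c]$.

\smallskip\noindent
{\bf (Necessity:)} Suppose P fails at $(r,c)$. By Lemma \ref{lem:square},
$\det M[r,c]$ generically has a root $\lambda\in\C$. Take the Laplace expansion
of any $p\times p$ minor of $M$ along the rows $r$. A nonzero summand, with
factor $\det M[r,c']$, yields an $R$-saturating matching that matches $r$ onto
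$c'$, so $c'=c$. Hence every $p\times p$ minor vanishes at $\lambda$, and $M$
generically has a zero.

\smallskip\noindent
{\bf (Sufficiency:)} Assume P. Generically, the conclusion of Lemma
\ref{lem:support} holds and, by Lemma \ref{lem:square}, $\det M[r,c]$ is a
nonzero constant for every locked pair. Fix such an $a$, and suppose
$yM(\lambda)=0$ with $y\neq0$. Let $r$ be the support of $y$, so that
$|N(r)|\leqslant|r|$. Every $R$-saturating matching maps $r$ injectively into
$N(r)$, and hence onto $N(r)$. Thus $(r,N(r))$ is locked, and $M[r,N(r)]$ is
invertible at $\lambda$. But the restriction of $y$ to $r$ is a nonzero left
null vector of this matrix at $\lambda$, a contradiction.
\end{proof}

The second form, \cite[Theorem 5]{BS}, follows because locked pairs are just
unions of balanced components.

\begin{theorem} \label{thm:components}
Suppose $G$ has an $R$-saturating matching. The following are equivalent.
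\begin{enumerate}
\item Generically, $M(\lambda)$ has full row rank for all $\lambda\in\C$.
\item Every edge in a balanced component of $G_{nr}$ has weight zero.
\end{enumerate}
If they fail, then $M$ generically has a zero.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:locked}, it suffices to show that P holds if and only if
statement 2 does.

\smallskip\noindent
{\bf (Only if part:)} Every $R$-saturating matching lies in $G_{nr}$, so it maps
the rows of a component injectively into the columns of that component. If the
component is balanced, this map is onto. Its rows and columns then form a locked
pair, and P applies to it.

\smallskip\noindent
{\bf (If part:)} Let $(r,c)$ be locked. An edge of an $R$-saturating matching
has both ends or neither end in $r\cup c$, so $r\cup c$ is a union of components
of $G_{nr}$. Any $R$-saturating matching covers all of $r\cup c$, so each of
these components has a perfect matching and is balanced. By statement 2, their
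edges have weight zero.
\end{proof}

\section{State space systems} \label{sec5}

In the matrix $[sI-A~~B]$ the coefficients of $s$ are fixed. This does not
affect our argument, since \eqref{eq:solve} solves only for constant terms.

\begin{corollary} \label{cor:fixed}
Give fixed real values to any set of coefficients $a_{ijk}$ with $k\geqslant1$,
using nonzero values when $k=d_{ij}$. Theorems \ref{thm:locked} and
\ref{thm:components} remain true, with genericity referring to the remaining
coefficients.
\end{corollary}

\begin{proof}
The theorems use genericity only through Lemmas \ref{lem:square} and
\ref{lem:support}. The proof of Lemma \ref{lem:support} is unchanged, with $n$
the number of free coefficients. In the first case of Lemma \ref{lem:square},
the determinant involves no fixed coefficient. In the second case, let $m$ be a
matching of $r$ onto $c$ with an edge $ij$ of positive weight. View
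$\det M[r,c]$ as a polynomial in the constant terms, and consider the monomial
formed by the constant terms on $m\setminus\{ij\}$. No other matching of $r$
onto $c$ contains $m\setminus\{ij\}$, so this monomial has coefficient
$\pm(M_{ij}(s)-a_{ij0})$. Hence some positive power of $s$ occurs in the
determinant, as required.
\end{proof}

Now consider $\der x=Ax+Bu$, where each entry of $A$ and $B$ is either zero or
an independent parameter, and {\em every diagonal entry of $A$ is a parameter}.
The diagonal of $sI-A$ is an $R$-saturating matching whose edges have weight
one. So a component of $G_{nr}$ is balanced exactly when it contains no input,
and in that case it has an edge of weight one. By Corollary \ref{cor:fixed} and
the PBH test, $(A,B)$ is generically controllable if and only if every state is
joined to an input by a path in $G_{nr}$.

This is \cite[Theorem 7]{BS} with an added hypothesis on the diagonal, which
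cannot be omitted. The system $\der x_1=b_1u$, $\der x_2=b_2u$ is never
controllable, although its graph $G_{nr}$ is connected. The effect of free
diagonal entries on structural controllability is discussed in \cite{Cow}.

\section{Non-minimal descriptions} \label{sec6}

Let $G$ now be arbitrary, and let $\rho$ be the largest size of a matching. As
in \cite[Section 8]{BS}, let $G_{nr}$ retain the edges that lie in some matching
of size $\rho$. The following result is stated in \cite[Corollary 13]{BS}. We
deduce it using K\"onig's theorem \cite{LP}: in a bipartite graph whose largest
matching has size $\rho$, some set of $\rho$ vertices meets every edge.

\begin{corollary}
For any weighted bipartite graph $G$, the matrix $M$ generically has no zeros if
and only if every edge in a balanced component of $G_{nr}$ has weight zero.
\end{corollary}

\begin{proof}
Choose $X\subseteq R$ and $Y\subseteq C$ with $|X|+|Y|=\rho$ such that $X\cup Y$
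meets every edge. After reordering rows and columns,
\[
M=\begin{bmatrix}M_1&*\\0&M_2\end{bmatrix},\qquad
M_1=M[X,C\setminus Y],\quad M_2=M[R\setminus X,Y].
\]
A matching of size $\rho$ covers $X\cup Y$, with exactly one of these vertices
on each edge. Such matchings are therefore exactly the unions of an
$X$-saturating matching for $M_1$ and a $Y$-saturating matching for $M_2$. So
$G_{nr}$ is the disjoint union of the corresponding graphs for $M_1$ and
$M_2^T$.

With $\rho_t=\rank M_t(\lambda)$, the block form gives
\[
\rho_1+\rho_2\leqslant\rank M(\lambda)\leqslant
\min(\rho_1+|Y|,\ |X|+\rho_2)\leqslant\rho .
\]
Thus $\rank M(\lambda)=\rho$ exactly when $\rho_1=|X|$ and $\rho_2=|Y|$. Also,
$M(s)$ generically has rank $\rho$, by this bound and Lemma \ref{lem:square}.
Now apply Theorem \ref{thm:components} to $M_1$ and $M_2^T$, omitting either one
if it has no rows.
\end{proof}

\section{Conclusive remarks} \label{sec7}

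The criterion of \cite{BS} rests on one fact: generically, the rows in a linear
dependency of $M(\lambda)$ meet no more columns than there are rows in it. When
an $R$-saturating matching exists, these rows and columns form a locked pair,
so the rectangular problem reduces to the square one. The proof needs an
independent constant term in every nonzero entry. For models in which some
constant terms are fixed, we refer to the more general theory in
\cite{Mur91,Mur00}.

\end{document}
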